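# MATRIX INFLUENCES: A BASIS-FREE TALAGRAND INEQUALITY FOR ORTHOGONAL SHARPNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal perturbations measure sharpness by the nuclear norm of the gradient, on the premise that a matrix holds information that the list of its entries does not. However, the classical inequalities linking gradients to stability, due to Kahn, Kalai and Linial (KKL) and to Talagrand, see only fixed coordinates. They miss a low-rank gradient whose singular vectors rotate. In this work, we prove their matrix counterpart. Every function $f$ of a Gaussian matrix, with gradient $G=U\Sigma V^\top$, satisfies

$$\operatorname{Var}f\le\frac{15\,\mathbb E\|G\|_F^2}{\log(e/\chi)},\qquad \chi=\frac{\max\{\|\mathbb E\,U\Sigma U^\top\|_F^2,\ \|\mathbb E\,V\Sigma V^\top\|_F^2\}}{\mathbb E\|G\|_F^2},$$

and noise of strength $t\le7$ reduces the correlation of its gradient to at most $(4\chi)^{t/14}$. These bounds need no convexity, symmetry or rank assumption, and they are optimal up to the constants. They extend to sign matrices, where the KKL theorem is the diagonal case, and they fail for matrix fields that are not gradients. As a consequence, for any architecture trained to optimality on a Gaussian mixture, features that survive a slight perturbation of the sample partly recur when its noise is redrawn. The required sample size depends on the effective rank of the gradient, with no further dependence on the dimension or the number of parameters.

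## 1 INTRODUCTION

Much of what we know about a trained network comes from local measurements. We compute a gradient, inspect its spectrum, and observe how it responds to a small change in the weights or the data. The questions we care about are global: whether the same directions matter far away, and whether they would have been learned from another sample. A theory of flatness has to connect the two.

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) measures flatness, to first order, by the Frobenius norm of the gradient. OrthoSAM (Anonymous, 2027) uses orthogonal perturbations and so measures the nuclear norm. Its authors report that gradients have small effective rank, that their leading singular directions fluctuate, and that their method keeps the gradient well aligned under perturbation. They argue that flattening a weight matrix discards information that matters for learning.

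It has remained unclear what that information implies. The proof of the generalization bound for OrthoSAM uses only that the neighborhood is compact and contains its center. For *sparse* gradients there is a classical answer: either some coordinates are influential everywhere, or the gradient is destroyed by slight noise (Kahn et al., 1988; Talagrand, 1994). For *low-rank* gradients the analogous statement looks false. A rank-one matrix can rotate slowly and still favor no direction on average.

We show that a gradient cannot behave this way. The relevant objects are two **influence matrices**, formed by multiplying the gradient with its orthogonal factor and averaging. Our contributions are as follows:

- We prove a dimension-free Talagrand inequality and a noise-sensitivity bound in terms of influence matrices, for all functions of a Gaussian or sign matrix (Theorems 4.1–4.3).
- We deduce that a low-rank gradient which is stable under slight noise keeps a fixed share of its energy in one low-dimensional subspace. Applied to the data matrix, this gives an architecture-free condition under which learned features recur (Corollary 4.4 and Theorem 4.5).
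- We obtain superconcentration and chaos for every spectrally Lipschitz function with signed-permutation symmetry, convex or not, and give examples showing that the rates and hypotheses are necessary (Section 5).

## 2 RELATED WORK

**Sharpness and Matrix-Aware Optimization.** Following Muon (Jordan et al., 2024), spectral perturbations for SAM have been proposed by Ballas & Diou (2026), Zhong et al. (2026) and Anonymous (2027). Euclidean flatness alone does not imply generalization (Wen et al., 2023). Gradients are observed to remain in small subspaces during training (Gur-Ari et al., 2018), and GaLore (Zhao et al., 2024) exploits persistent one-sided subspaces. Corollary 4.4 derives such a subspace from low rank and local stability, with no model of the network.

**Influence Inequalities.** Our results follow the pattern of Kahn et al. (1988), Talagrand (1994) and Benjamini et al. (1999). Versions with a single logarithm are due to Falik & Samorodnitsky (2007) and Benaïm & Rossignol (2008). The closest earlier result is that of Cordero-Erausquin & Ledoux (2012), who replace coordinates by any fixed decomposition of the identity. Quantum versions (Rouzé et al., 2024; Chang & Li, 2026) allow the function to be an operator, but still differentiate at fixed sites. We know of no earlier inequality in which the directions are the gradient's own singular vectors. The link between superconcentration and chaos is due to Chatterjee (2014). Special methods give much sharper results for the Sherrington–Kirkpatrick model (Chen et al., 2018; OpenAI, 2026), and we do not improve on those.

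**Matrix Inequalities.** Our proof uses the noncommutative Khintchine inequality (Lust-Piquard, 1986), data processing for the sandwiched Rényi divergence (Frank & Lieb, 2013), a Schur multiplier bound (Davies, 1988), and Gaussian decoupling (de la Peña & Giné, 1999). The induction was guided by the existence of pendant pairs for symmetric submodular functions (Queyranne, 1998). The new steps are Lemmas A.3–A.4 and Proposition A.5.

## 3 ORTHOGONAL SHARPNESS AND CLASSICAL INFLUENCES

Let $\mathcal L$ be a loss on $\mathbb R^{m\times n}$ with $m\ge n$. To first order, its sharpness over the Euclidean ball and over the orthogonal neighborhood of radius $\rho$ are

$$S_F=\rho\|\nabla\mathcal L\|_F,\qquad S_*=\rho\,n^{-1/2}\|\nabla\mathcal L\|_*$$

(Anonymous, 2027, Appendix C.3). As in PAC-Bayes analysis, we explore the loss with Gaussian noise and put $f(W)=\mathcal L(\theta+sW)$, where $W$ has independent standard Gaussian entries.

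From now on $m,n$ are arbitrary, and $f$ is any nonconstant, locally Lipschitz function whose gradient $G=\nabla f(W)$ is square-integrable. Let $W'$ be an independent copy of $W$, and let $W_t=e^{-t}W+\sqrt{1-e^{-2t}}\,W'$. The *energy*, *effective rank* and *alignment* are

$$\mathcal E=\mathbb E\|G\|_F^2,\qquad r=\frac{(\mathbb E\|G\|_*)^2}{\mathcal E},\qquad \alpha(t)=\frac{\mathbb E\langle\nabla f(W),\nabla f(W_t)\rangle}{\mathcal E}.\tag{1}$$

For the loss above, $r=n(\mathbb ES_*)^2/\mathbb ES_F^2$. It records what orthogonal sharpness adds to Euclidean sharpness.

The Poincaré inequality gives $\operatorname{Var}f\le\mathcal E$. The classical improvement is the following (Cordero-Erausquin & Ledoux, 2012, Corollary 5).

**Talagrand's Inequality for Fixed Directions.** *If $Q_i$ are orthogonal projections on the space of matrices, $c_i>0$ and $\sum_ic_iQ_i=\mathrm{Id}$, then*

$$\operatorname{Var}f\le4\sum_ic_i\frac{\|Q_iG\|_{L^2}^2}{1+\log(\|Q_iG\|_{L^2}/\|Q_iG\|_{L^1})}.\tag{2}$$

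**Limitation of Fixed Directions.** Take $f(W)=\|W\|_{\rm op}$. Its gradient has the law of $uv^\top$, with $u,v$ independent and uniform on their spheres. By the Kahane–Khintchine inequality, every ratio inside the logarithms of (2) is bounded by a universal constant. So no choice of projections improves the order of the Poincaré bound, although the gradient has rank one.

## 4 METHODOLOGY

We let the gradient choose its own directions. Write $G=U\Sigma V^\top$, and let $O=UV^\top$ be the direction of the OrthoSAM perturbation. Then $GO^\top=U\Sigma U^\top=|G^\top|$ and $O^\top G=V\Sigma V^\top=|G|$, where $|X|=(X^\top X)^{1/2}$. We define the **influence matrices** and the **persistence** by

$$M_L=\mathbb E|G^\top|,\quad M_R=\mathbb E|G|,\qquad \chi_L=\frac{\|M_L\|_F^2}{\mathcal E},\quad \chi_R=\frac{\|M_R\|_F^2}{\mathcal E},\quad \chi=\max\{\chi_L,\chi_R\}.\tag{3}$$

Both matrices have trace $\mathbb E\|G\|_*$, so they distribute the orthogonal sharpness over directions. We have $0<\chi\le1$, and

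$$\chi_R=\mathbb E\big\langle|\nabla f(W)|,|\nabla f(W')|\big\rangle/\mathcal E.$$

Thus $\chi$ compares singular subspaces at two *independent* points, while $\alpha(t)$ for small $t$ compares gradients at two *nearby* points. Several layers are covered by placing them as diagonal blocks of one matrix.

### 4.1 THEORY DEVELOPMENT

Let $f=\sum_kf_k$ be the Hermite expansion. Our main result bounds each level by the persistence. Proofs are in Appendix A.

**Theorem 4.1 (Matrix level-$k$ inequality).** *For all $m,n$, all $f$ and all $k\ge1$,*

$$\mathbb E\|\nabla f_k\|_F^2\le e^{6(k-1)}\sqrt\chi\;\mathcal E.\tag{4}$$

In particular, every polynomial of degree at most $k$ has $\chi\ge e^{-12k}$, in every dimension. Summing over levels gives the next theorem.

**Theorem 4.2 (Matrix Talagrand inequality).** *For all $m,n$, all $f$ and all $0\le t\le7$,*

$$\alpha(t)\le(4\chi)^{t/14},\qquad \operatorname{Var}f\le\frac{15\,\mathcal E}{\log(e/\chi)}.\tag{5}$$

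For the spectral norm of an $n\times n$ matrix we have $\chi=1/n$, so (5) gains the factor $\log n$ that (2) misses.

**Idea of the Proof.** The classical argument applies hypercontractivity to each partial derivative separately. It would work equally well for a field that is not a gradient, and for such fields (4) is false (Section 5.3).

We instead polarize $f_k$ into a multilinear form in $k$ independent matrices. Its energy is a weighted Schatten norm of one gradient, with a weight that depends on the other $k-1$ matrices. We remove these dependencies one at a time. What is lost by averaging the weight over one matrix is transferred to the gradient *with respect to that matrix*. This is possible because both gradients are slices of the same tensor. Each step costs a factor of 9, and the final weight is deterministic.

**Theorem 4.3 (Sign matrices).** *Let $W$ be uniform on $\{\pm1\}^{m\times n}$, and let $W_t$ resample each entry with probability $1-e^{-t}$. Let $\nabla f$ be the gradient of the multilinear extension of $f$, and $f_k$ its Walsh part of degree $k$. Then (4) and (5) hold with other universal constants in place of $6$, $14$ and $15$.*

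If $f$ takes values $\pm1$ and depends only on the diagonal, then $M_L=M_R=\operatorname{diag}(\mathrm{Inf}_i)$ and $\chi\le\max_i\mathrm{Inf}_i$. We recover the KKL theorem in the form $\operatorname{Var}f\le C\sum_i\mathrm{Inf}_i/\log(e/\max_i\mathrm{Inf}_i)$.

**From Local to Global.** For $0<t\le7$, put

$$\kappa=\tfrac14\,\alpha(t)^{14/t}.\tag{6}$$

The first bound in (5) says that $\chi\ge\kappa$. The effective rank turns this into a statement about a subspace.

**Corollary 4.4.** *There is a deterministic orthogonal projection $P$ of rank at most $2r/\kappa$ such that $\mathbb E\|PG\|_F^2\ge\kappa\mathcal E/2$ or $\mathbb E\|GP\|_F^2\ge\kappa\mathcal E/2$.*

No bound on Euclidean sharpness could give this. For $f=c\|W\|_F^2$ on $n\times n$ matrices we have $\alpha(t)=e^{-t}$, yet a projection of rank $h$ captures only the share $h/n$, however small $c$ is.

### 4.2 GENERALIZATION ANALYSIS

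We now let the random matrix be the data. Algorithmic stability usually concerns the replacement of one example (Bousquet & Elisseeff, 2002). Here all examples are perturbed slightly, and we ask what survives when their noise is replaced entirely.

**Assumptions.** Fix the labels of $N$ examples, with at least $N_0\ge2$ examples in each class. Let $\Pi$ be the projection on $\mathbb R^N$ that subtracts class averages.

(A1) **Gaussian Classes.** The input matrix is $X=\bar X+\Pi Z\Gamma$. Here $Z\in\mathbb R^{N\times d}$ is standard Gaussian, $\Gamma$ is a fixed matrix, and $\bar X$ is fixed with equal rows within each class. This is the law of a Gaussian mixture sample with common covariance, given its labels and empirical class means.

(A2) **Exact Training.** The objective $\Phi(\theta;X)$ is differentiable in $X$, is unchanged by permuting examples within a class, and attains its minimum at some $\hat\theta(X)$. The optimal value $f(Z)=\min_\theta\Phi(\theta;X)$ satisfies the conditions of Section 3.

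Almost everywhere, the gradient of $f$ is

$$J=\Pi\,\nabla_X\Phi(\hat\theta;X)\,\Gamma^\top.$$

Its rows are the centered input gradients of the trained model. Thus $J^\top J$ is a gradient outer product, a standard description of learned features (Radhakrishnan et al., 2024). Let $\mathcal E,r,\alpha,\kappa$ refer to $J$, and let $J'$ come from retraining with an independent $Z'$.

**Theorem 4.5 (Stable features recur).** *Under (A1) and (A2), if $N_0>1+r/\kappa$, then*

$$\mathbb E\big\langle(J^\top J)^{1/2},(J'^\top J')^{1/2}\big\rangle\ge\kappa\,\mathcal E.\tag{7}$$

*Moreover, a subspace of $\mathbb R^d$ that does not depend on $Z$, of dimension at most $2r/\kappa$, carries at least the share $\kappa/2$ of $\mathcal E$.*

**Corollary 4.6 (Low-rank fits of noise are chaotic).** *Assume (A1) and (A2) with $\bar X=0$ and $\Gamma=I$, so that the inputs carry no label information. If the optimal value is invariant under orthogonal transformations of the inputs, then for $0\le t\le7$,*

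$$\alpha(t)\le\Big(\frac{4r}{\min\{N_0-1,\,d\}}\Big)^{t/14}.$$

To relate $r$ to the weights, suppose that $\Phi$ is a training loss $\mathcal L_S$ plus a penalty on $\theta$. Suppose also that $X$ enters only through the first-layer preactivations $X\theta_1^\top$, and let $D$ be the derivative of $\mathcal L_S$ with respect to them. Then $J=\Pi D\theta_1\Gamma^\top$ and $\nabla_{\theta_1}\mathcal L_S=D^\top X$. So $r$ is at most the width of the first layer. If $X$ has linearly independent rows, then also

$$\|J\|_*\le\frac{\|\theta_1\Gamma^\top\|_{\rm op}}{s_{\min}(X)}\,\|\nabla_{\theta_1}\mathcal L_S\|_*.$$

In that case the orthogonal sharpness of the first layer bounds the numerator of $r$, whatever the later layers are.

## 5 EXAMPLES

### 5.1 OPTIMALITY OF THE RATES

Let $f=\sum_{i\le n}(W_{ii}-b)_+$ and $q=\mathbb P(W_{11}>b)$. Then $\mathcal E=nq$ and $\chi=q$. As $b\to\infty$, Gaussian tail asymptotics give

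$$\frac{\operatorname{Var}f}{\mathcal E}\sim\frac2{b^2}\sim\frac1{\log(1/\chi)},\qquad \alpha(t)\ge\mathbb P\Big(W'_{11}>b\sqrt{\tanh(t/2)}\Big)=\chi^{\tanh(t/2)+o(1)}.$$

So the constant 15 in (5) cannot be lowered below 1, and the exponent $t/14$ cannot be raised above $t/2$. The monomial $W_{11}\cdots W_{kk}$ has $\chi=(2/\pi)^{k-1}$, so the factor in (4) must be exponential in $k$.

### 5.2 SYMMETRIC LANDSCAPES

**Corollary 5.1.** *Let $f:\mathbb R^{n\times n}\to\mathbb R$ satisfy $f(PWP^\top)=f(W)$ for every signed permutation matrix $P$. Then $\chi=r/n$. If $f$ is also 1-Lipschitz in the spectral norm, then for $0\le t\le7$,*

$$\operatorname{Var}f\le\frac{15}{\log(en)},\qquad \mathbb E\langle\nabla f(W),\nabla f(W_t)\rangle\le(4/n)^{t/14}.$$

Examples include the bipartite spin glass energy $\max_{x,y\in\{\pm1\}^n}x^\top Wy/n$, its semidefinite relaxation, and the nonconvex discrepancy $\min_{x\in\{\pm1\}^n}\|Wx\|_2/\sqrt n$. The function $\max_{ij}|W_{ij}|$ attains the order $1/\log n$.

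### 5.3 DISENTANGLING THE HYPOTHESES

**The Field Must Be a Gradient.** Split $W\in\mathbb R^{(n+1)\times(n+1)}$ into its corner entry, the rest $x^\top$ of its first row, the rest $z$ of its first column, and a block $Y$. The field that equals $xz^\top$ on this block and zero elsewhere has degree two. It has $\alpha(t)=e^{-2t}$ and $\chi\le1/n$, contrary to (5). The function $x^\top Yz$ does have $xz^\top$ as its derivative in $Y$. But its derivatives in $x$ and $z$ are just as large, and they lie in a fixed row and a fixed column.

**Both Sides Are Needed.** The quadratic $f=\|We_1\|_2^2$ has $\alpha(t)=e^{-t}$ and $\chi_L\le1/m$. Its transpose rules out using $\chi_R$ alone.

**The Sample Must Exceed the Rank.** Take one class, $\bar X=0$, $\Gamma=I$, and the memorizing objective $\Phi=\|X-\theta\|_F^2+\|\theta\|_F^2$. Then $J=\Pi Z$ and $\alpha(t)=e^{-t}$. As $d\to\infty$ we have $r\to N-1$ and $\chi_R=r/d\to0$. These features are stable, but they do not recur.

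## 6 CONCLUSION

We proved that the influence inequalities of Kahn–Kalai–Linial and Talagrand have a matrix form, in which singular subspaces replace coordinates and effective rank replaces sparsity. It identifies information that orthogonal sharpness carries and Euclidean sharpness lacks: a gradient of low effective rank is either chaotic or partly anchored to a small fixed subspace. For trained models with enough data, that subspace consists of features that recur when the noise in the sample is redrawn.

## A ALL PROOFS

### A.1 NOTATION AND KNOWN TOOLS

Throughout, $p=4/3$ and $\|X\|_q$ is the Schatten norm. For a random matrix, put $\|X\|_{(q)}=(\mathbb E\|X\|_q^q)^{1/q}$. These norms satisfy Hölder's inequality, and the exponents $p$ and $4$ are dual. A *weight* is a real positive semidefinite matrix.

Let $\mathsf L,\mathsf R,\mathsf E$ be finite-dimensional Euclidean spaces. We view $F\in\mathsf L\otimes\mathsf R\otimes\mathsf E$ as a family of matrices $F_\mu$, with rows indexed by $\mathsf L$ and columns by $\mathsf R$. We write $\operatorname{row}F$ for the $F_\mu$ placed side by side and $\operatorname{col}F$ for their vertical stack. For a standard Gaussian vector $g\in\mathsf E$, put $F(g)=\sum_\mu g_\mu F_\mu$.

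Suppose $\omega$ is a weight on one or two of the three factors. Flatten $F$ into a matrix whose rows are indexed by those factors, and set

$$[F]_\omega=\|\omega^{1/4}F\|_p.$$

This is a seminorm in $F$. It is nondecreasing in $\omega$, because $[F]_\omega^p=\operatorname{tr}(F^\top\omega^{1/2}F)^{2/3}$ and the square root is operator monotone.

**Fact** (Frank & Lieb, 2013, Theorem 1 and Proposition 3, at order $2/3$). *On pairs of weights, the function $\mathcal R(\varrho,\omega)=\operatorname{tr}(\omega^{1/4}\varrho\,\omega^{1/4})^{2/3}$ is jointly concave. It does not decrease when the same partial trace is applied to both arguments.*

Since $[F]_\omega^p=\mathcal R(FF^\top,\omega)$, we obtain

$$[F]_\omega\le[F]_{\omega'}\quad\text{whenever }\omega'\text{ is a partial trace of }\omega.\tag{8}$$

The next two lemmas are known. We include proofs to fix the constants.

**Lemma A.1 (Noncommutative Khintchine).**

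*(i) Every $F$ can be written as $P+Q$ with $\|\operatorname{row}P\|_p+\|\operatorname{col}Q\|_p\le3^{1/4}\|F(g)\|_{(p)}$.*

*(ii) The projection $Z\mapsto\sum_\mu g_\mu\mathbb E[g_\mu Z]$ on random matrices has norm at most $3^{1/4}$ for $\|\cdot\|_{(p)}$.*

*Proof.* By Wick's formula,

$$\|Y(g)\|_{(4)}^4=\|\operatorname{row}Y\|_4^4+\|\operatorname{col}Y\|_4^4+\sum_{\mu,\nu}\operatorname{tr}\big((Y_\mu Y_\nu^\top)^2\big).$$

The last sum is at most $\sum_{\mu,\nu}\|Y_\mu Y_\nu^\top\|_F^2=\|\operatorname{col}Y\|_4^4$. Hence

$$\|Y(g)\|_{(4)}\le3^{1/4}\max\{\|\operatorname{row}Y\|_4,\|\operatorname{col}Y\|_4\}.\tag{9}$$

The norm dual to this maximum is the minimum of $\|\operatorname{row}P\|_p+\|\operatorname{col}Q\|_p$ over $F=P+Q$. Since $\langle F,Y\rangle=\mathbb E\langle F(g),Y(g)\rangle$, Hölder's inequality gives (i).

For (ii), let $Y_\mu=\mathbb E[g_\mu Z]$. Bessel's inequality gives $\sum_\mu Y_\mu Y_\mu^\top\preceq\mathbb EZZ^\top$, so $\|\operatorname{row}Y\|_4\le\|Z\|_{(4)}$. The same holds for $\operatorname{col}Y$. By (9), the projection has norm at most $3^{1/4}$ at exponent 4. It is self-adjoint, so the same bound holds at exponent $p$. □

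**Lemma A.2.** *If $a,b$ are positive definite, then $\max\{\|aX\|_p,\|Xb\|_p\}\le\frac74\|aX+Xb\|_p$.*

*Proof.* In eigenbases of $a$ and $b$, the maps $aX+Xb\mapsto aX$ and $aX+Xb\mapsto Xb$ multiply entries by real numbers. They are therefore self-adjoint, and it suffices to treat exponent 4. We use the trace argument behind Matsaev's theorem (Gohberg & Krein, 1970). Let

$$T=\begin{pmatrix}a&0\\0&b\end{pmatrix}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}=H+K,$$

with $H$ symmetric and $K$ antisymmetric. Their upper right blocks are $(aX+Xb)/2$ and $(aX-Xb)/2$.

The matrix $T$ is similar to a symmetric matrix, so it is triangular in some real orthonormal basis. In that basis its eigenvalues are the diagonal entries of $H$. Hence

$$\operatorname{tr}H^4\ge\operatorname{tr}T^4=\operatorname{tr}H^4+\operatorname{tr}K^4+4\operatorname{tr}H^2K^2+2\operatorname{tr}HKHK.$$

By Hölder's inequality, $\|K\|_4^4\le6\|H\|_4^2\|K\|_4^2$. Thus $\|aX-Xb\|_4\le\sqrt6\,\|aX+Xb\|_4$, and the claim follows from $(1+\sqrt6)/2<7/4$. □

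### A.2 PROOF OF THEOREM 4.1

**Averaging a Weight.** We first replace a random weight by its mean. The price is a new weight on the space in which the randomness lives. It is essential that the new weight does not depend on $F$.

**Lemma A.3.** *Let $\sigma=\sigma(g)$ be a random weight on $\mathsf L$ with finite mean $\bar\sigma$. There is a weight $\omega$ on $\mathsf E$, determined by $\sigma$ alone, such that $\operatorname{tr}\omega\le\operatorname{tr}\bar\sigma$ and, for every $F$,*

$$\|\sigma^{1/4}F(g)\|_{(p)}\le3\,\|\bar\sigma^{1/4}F(g)\|_{(p)}+\tfrac65[F]_\omega.$$

*Proof.* Put $S=\sigma^{1/2}$. On $\mathsf L\otimes\mathsf E$, define the symmetric matrix $T=\mathbb E[S\otimes(gg^\top-I)]$ and the weight $\Theta=T^2/2$. Let $\omega=\operatorname{tr}_{\mathsf L}\Theta$.

The functions $g_\mu g_\nu$ for $\mu<\nu$, together with the functions $(g_\mu^2-1)/\sqrt2$, are orthonormal. For $v\in\mathsf L$, Bessel's inequality gives

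$$v^\top(\operatorname{tr}_{\mathsf E}\Theta)v=\frac12\sum_{\mu,\nu}\big\|\mathbb E[(g_\mu g_\nu-\delta_{\mu\nu})Sv]\big\|_2^2\le\mathbb E\|Sv\|_2^2=v^\top\bar\sigma v.$$

So $\operatorname{tr}_{\mathsf E}\Theta\preceq\bar\sigma$, and $\operatorname{tr}\omega\le\operatorname{tr}\bar\sigma$. Also $(\mathbb ES)^2\preceq\bar\sigma$, so $\mathbb ES\preceq\bar\sigma^{1/2}$. Together with $T\preceq|T|$, this gives

$$\mathbb E[S\otimes gg^\top]\preceq\bar\sigma^{1/2}\otimes I+\sqrt2\,\Theta^{1/2}.\tag{10}$$

Apply Lemma A.1(i) to $\bar\sigma^{1/4}F$. Projecting both parts onto the range of $\bar\sigma$ does not increase their norms. We therefore obtain $F=P+Q$ such that

$$x:=\|\operatorname{row}(\bar\sigma^{1/4}P)\|_p,\quad y:=\|\operatorname{col}(\bar\sigma^{1/4}Q)\|_p\quad\text{satisfy}\quad x+y\le3^{1/4}\|\bar\sigma^{1/4}F(g)\|_{(p)}.\tag{11}$$

For $P$, joint concavity gives

$$\|\sigma^{1/4}P(g)\|_{(p)}^p=\mathbb E\,\mathcal R\big(P(g)P(g)^\top,\sigma\big)\le\mathcal R\Big(\sum_\mu P_\mu P_\mu^\top,\bar\sigma\Big)=x^p.\tag{12}$$

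For $Q$, put $C=\operatorname{col}Q$. By (10),

$$\mathbb E[Q(g)^\top SQ(g)]=C^\top\mathbb E[S\otimes gg^\top]\,C\preceq A^\top A+B^\top B,$$

where $A=\operatorname{col}(\bar\sigma^{1/4}Q)$ and $B=2^{1/4}\Theta^{1/4}C$. The function $\operatorname{tr}(\cdot)^{2/3}$ is concave and monotone on weights, so

$$\|\sigma^{1/4}Q(g)\|_{(p)}\le\left\|\begin{pmatrix}A\\B\end{pmatrix}\right\|_p\le y+2^{1/4}[Q]_\Theta.\tag{13}$$

Now apply (8) twice, tracing out $\mathsf L$ for $F$ and $\mathsf E$ for $P$:

$$[Q]_\Theta\le[F]_\Theta+[P]_\Theta\le[F]_\omega+[P]_{\operatorname{tr}_{\mathsf E}\Theta}\le[F]_\omega+[P]_{\bar\sigma}=[F]_\omega+x.\tag{14}$$

By (12)–(14),

$$\|\sigma^{1/4}F(g)\|_{(p)}\le(1+2^{1/4})x+y+2^{1/4}[F]_\omega.$$

The lemma follows from (11), since $(1+2^{1/4})3^{1/4}<3$ and $2^{1/4}<6/5$. □

**Splitting a Weight.** Next we replace a weight on a whole matrix space by one weight on rows and one on columns.

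**Lemma A.4.** *Let $\omega$ be a weight on $\mathsf L\otimes\mathsf R$, and put $\omega_L=\operatorname{tr}_{\mathsf R}\omega$ and $\omega_R=\operatorname{tr}_{\mathsf L}\omega$. For every $F$,*

$$[F]_\omega\le\tfrac52\Big(\|\omega_L^{1/4}F(g)\|_{(p)}+\|F(g)\,\omega_R^{1/4}\|_{(p)}\Big).$$

*Proof.* By continuity, assume that $\omega$ is positive definite. Put $a=\omega_L^{1/4}$ and $b=\omega_R^{1/4}$. The map $X\mapsto aX+Xb$ is invertible. So Lemma A.1(i), applied to $aF+Fb$, gives $F=P+Q$ with

$$\|\operatorname{row}(aP+Pb)\|_p+\|\operatorname{col}(aQ+Qb)\|_p\le3^{1/4}\|aF(g)+F(g)b\|_{(p)}.$$

Use (8), and then Lemma A.2 with $b$ repeated along a block diagonal:

$$[P]_\omega\le[P]_{\omega_L}=\|a\operatorname{row}P\|_p\le\tfrac74\|\operatorname{row}(aP+Pb)\|_p.$$

In the same way,

$$[Q]_\omega\le[Q]_{\omega_R}=\|(\operatorname{col}Q)\,b\|_p\le\tfrac74\|\operatorname{col}(aQ+Qb)\|_p.$$

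Add the two bounds and use $\frac74\cdot3^{1/4}<\frac52$. □

**The Induction.** Let $\Lambda$ be a multilinear form in independent standard Gaussian matrices $W_1,\dots,W_k$, and let $\|\Lambda\|$ be the Euclidean norm of its coefficients. Put $G_j=\nabla_{W_j}\Lambda$, which does not depend on $W_j$.

For a proper subset $B\subset\{1,\dots,k\}$, let $\Psi(B)$ be the supremum of

$$\|\sigma^{1/4}G_j\|_{(p)}\quad\text{and}\quad\|G_j\,\sigma^{1/4}\|_{(p)}.$$

The supremum runs over $j\notin B$ and over random weights $\sigma$ of the appropriate size that depend only on $W_B=(W_i)_{i\in B}$ and satisfy $\mathbb E\operatorname{tr}\sigma\le1$.

**Proposition A.5.** $\|\Lambda\|\le9^{k-1}\Psi(\emptyset)$.

*Proof.* Assume $\Lambda\ne0$. The weight $\sigma=G_1G_1^\top/\|\Lambda\|^2$ has expected trace 1, and

$$\|\sigma^{1/4}G_1\|_{(p)}^p=\|\Lambda\|^{-2/3}\,\mathbb E\operatorname{tr}G_1G_1^\top=\|\Lambda\|^p.$$

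So $\|\Lambda\|\le\Psi(\{2,\dots,k\})$. It remains to show that $\Psi(B\cup\{i\})\le9\,\Psi(B)$ whenever $i\notin B$ and $B\cup\{i\}$ is proper.

Take $j\notin B\cup\{i\}$ and an admissible weight $\sigma(W_B,W_i)$. After transposing $W_j$ if necessary, we may assume that it acts on the left. Condition on all matrices other than $W_i$ and $W_j$. Then $\Lambda$ is a bilinear form in these two, with coefficient tensor $F$. Contracting $F$ with $W_i$ gives $G_j$, and contracting it with $W_j$ gives $G_i$.

Apply Lemma A.3 with $g=W_i$. It produces $\bar\sigma=\mathbb E[\sigma\mid W_B]$ and a weight $\omega$ on the space $\mathbb R^m\otimes\mathbb R^n$ of $W_i$. Then apply Lemma A.4 to $[F]_\omega$, now with $g=W_j$. In conditional norms,

$$\|\sigma^{1/4}G_j\|_{(p)}\le3\|\bar\sigma^{1/4}G_j\|_{(p)}+3\|\omega_L^{1/4}G_i\|_{(p)}+3\|G_i\,\omega_R^{1/4}\|_{(p)}.$$

By Minkowski's inequality in the conditioned variables, the same bound holds unconditionally.

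The formula for $\omega$ involves only $\sigma(W_B,\cdot)$. Hence $\bar\sigma$, $\omega_L$ and $\omega_R$ are measurable functions of $W_B$, each of expected trace at most 1. Since $i,j\notin B$, each of the three norms is at most $\Psi(B)$. □

**Decoupling.** Let $\psi$ be the supremum of $\|\sigma^{1/4}G\|_{(p)}$ and $\|G\sigma^{1/4}\|_{(p)}$ over deterministic weights of trace at most 1, where $G=\nabla f(W)$. Put $\ell=k-1$. Let $\Lambda=\nabla^kf_k$, a constant symmetric tensor. The standard Hermite identity gives

$$\mathbb E\|\nabla f_k\|_F^2=\|\Lambda\|^2/\ell!.$$

By symmetry, all the $G_j$ have the same law. If $k=1$, then $G_1=\mathbb EG$, and $\Psi(\emptyset)\le\psi$ by Jensen's inequality.

For $k\ge2$, let $\bar W=(W_2+\dots+W_k)/\sqrt\ell$, which is standard Gaussian. Let $\mathcal P$ apply the projection of Lemma A.1(ii) in each of $W_2,\dots,W_k$. It has norm at most $3^{\ell/4}$ for $\|\cdot\|_{(p)}$, and it commutes with multiplication by deterministic matrices.

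The entries of $\nabla f_h(\bar W)$ have Hermite degree $h-1$, so only $h=k$ contributes to $\mathcal P[\nabla f(\bar W)]$. Integrating by parts once in each of $W_2,\dots,W_k$ gives

$$\mathcal P[\nabla f(\bar W)]=\ell^{-\ell/2}\Lambda(\cdot,W_2,\dots,W_k)=\ell^{-\ell/2}G_1.\tag{15}$$

Thus $\Psi(\emptyset)\le\ell^{\ell/2}3^{\ell/4}\psi$. Since $\ell^\ell\le e^\ell\ell!$, Proposition A.5 yields, for all $k\ge1$,

$$\mathbb E\|\nabla f_k\|_F^2\le(81\sqrt3\,e)^\ell\,\psi^2\le e^{6\ell}\psi^2.\tag{16}$$

**Completing the Proof.** Factor $\sigma^{1/4}G=(\sigma^{1/4}U\Sigma^{1/2})(\Sigma^{1/2}V^\top)$. Hölder's inequality with $\frac34=\frac12+\frac14$, followed by Cauchy–Schwarz and $\|\sigma^{1/2}\|_F\le1$, gives

$$\|\sigma^{1/4}G\|_{(p)}^2\le\operatorname{tr}(\sigma^{1/2}M_L)\,\mathcal E^{1/2}\le\|M_L\|_F\,\mathcal E^{1/2}=\sqrt{\chi_L}\,\mathcal E.\tag{17}$$

The same argument applies on the right. Hence $\psi^2\le\sqrt\chi\,\mathcal E$, and (16) gives (4). □

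### A.3 PROOF OF THEOREM 4.2

*Proof.* The numbers $\pi_k=\mathbb E\|\nabla f_k\|_F^2/\mathcal E$, for $k\ge1$, sum to 1. By Hermite orthogonality,

$$\alpha(t)=\sum_k\pi_ke^{-(k-1)t},\qquad \operatorname{Var}f=\mathcal E\sum_k\frac{\pi_k}k.$$

Theorem 4.1 gives $\alpha(7)\le\sqrt\chi/(1-e^{-1})\le2\sqrt\chi$. For $t\le7$, Jensen's inequality gives $\alpha(t)\le\alpha(7)^{t/7}\le(4\chi)^{t/14}$.

Next, $1/k\le(1-e^{-7})^{-1}\int_0^7e^{-kt}dt$ for every $k\ge1$. Therefore

$$\frac{\operatorname{Var}f}{\mathcal E}\le\frac1{1-e^{-7}}\int_0^7e^{-t}(4\chi)^{t/14}dt\le\frac{14}{(1-e^{-7})\,(14-\log4+\log(1/\chi))}\le\frac{15}{\log(e/\chi)}.\qquad\square$$

### A.4 PROOF OF THEOREM 4.3

*Proof.* We use a theorem of Pisier (1982). For a uniformly convex Banach space $\mathsf X$ and $1<p<\infty$, there is a constant $C_0$ such that the projection onto Walsh degree $\ell$ has norm at most $C_0^\ell$ on $L^p(\{\pm1\}^M;\mathsf X)$, for all $M$ and $\ell$. Taking $p=4/3$ and $\mathsf X$ the Schatten class of exponent $4/3$ on $\ell_2$ makes $C_0$ universal.

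Define $\psi$, $\ell=k-1$ and $\Lambda=\nabla^kf_k$ as before. Again $\mathbb E\|\nabla f_k\|_F^2=\|\Lambda\|^2/\ell!$, and the case $k=1$ is unchanged. Since $\nabla f_k$ is the degree-$\ell$ part of $\nabla f$, its weighted norms are at most $C_0^\ell\psi$.

A product of $\ell$ distinct entries of $\operatorname{sign}\bar W$ has Hermite component of degree $\ell$ equal to $(2/\pi)^{\ell/2}$ times the same product of entries of $\bar W$. So (15) becomes

$$\mathcal P[\nabla f_k(\operatorname{sign}\bar W)]=\Big(\frac2{\pi\ell}\Big)^{\ell/2}G_1.$$

Proposition A.5 now gives (16) with an extra factor $(\pi C_0^2/2)^\ell$. Inequality (17) holds for any random matrix. The argument of Section A.3 then applies with 7 replaced by a larger universal constant. □

### A.5 PROOF OF COROLLARY 4.4

*Proof.* By Theorem 4.2, $\chi\ge\kappa$. Suppose $\chi=\chi_R$; the other case is symmetric. The eigenvalues $\lambda_i\ge0$ of $M_R$ satisfy $\sum_i\lambda_i=\sqrt{r\mathcal E}$ and $\sum_i\lambda_i^2=\chi\mathcal E$.

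Let $P$ project onto the eigenvectors $v_i$ with $\lambda_i\ge\tau:=\chi\mathcal E/(2\sqrt{r\mathcal E})$. Its rank is at most $\sqrt{r\mathcal E}/\tau=2r/\chi$. The remaining eigenvalues contribute at most $\tau\sqrt{r\mathcal E}=\chi\mathcal E/2$ to $\sum_i\lambda_i^2$.

Finally, $\mathbb E\|Gv_i\|_2^2=\mathbb E\||G|v_i\|_2^2\ge\|M_Rv_i\|_2^2=\lambda_i^2$. Summing over the chosen eigenvectors gives $\mathbb E\|GP\|_F^2\ge\chi\mathcal E/2$. □

### A.6 PROOF OF THEOREM 4.5 AND COROLLARY 4.6

*Proof.* Let $f$ be differentiable at $Z$, and fix a minimizer $\hat\theta$ there. The function $\tilde Z\mapsto\Phi(\hat\theta;\bar X+\Pi\tilde Z\Gamma)-f(\tilde Z)$ is nonnegative and vanishes at $Z$. Its gradient at $Z$ is therefore zero, so $\nabla f(Z)=J$.

If $P$ permutes examples within classes, then $f(PZ)=f(Z)$. Hence $M_L$ commutes with every such $P$. Since $J=\Pi J$, we also have $M_L=\Pi M_L\Pi$. It follows that $M_L=\sum_ca_c\Pi_c$ with $a_c\ge0$, where $\Pi_c$ is the centering projection of class $c$ and has rank $N_c-1$. Therefore

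$$\|M_L\|_F^2=\sum_ca_c^2(N_c-1)\le\frac{\big(\sum_ca_c(N_c-1)\big)^2}{N_0-1}=\frac{r\,\mathcal E}{N_0-1}.$$

If $N_0>1+r/\kappa$, then $\chi_L<\kappa$. Since $\chi\ge\kappa$, we conclude that $\chi=\chi_R\ge\kappa$, which is (7). Section A.5 supplies the subspace.

In the setting of Corollary 4.6, $M_R$ commutes with every orthogonal matrix. So it is a multiple of the identity, and $\chi_R=r/d$. Hence $\chi\le r/\min\{N_0-1,d\}$, and Theorem 4.2 applies. □

### A.7 PROOF OF COROLLARY 5.1

*Proof.* Both influence matrices commute with all signed permutations, so they are multiples of the identity. Their trace is $\sqrt{r\mathcal E}$, which gives $\chi=r/n$.

If $f$ is 1-Lipschitz in the spectral norm, then $\|G\|_*\le1$. So $\mathcal E\le1$ and $\chi\le1/(n\mathcal E)$. By (5),

$$\mathcal E\,\alpha(t)\le\mathcal E^{1-t/14}(4/n)^{t/14}\le(4/n)^{t/14}.$$

If $\mathcal E<1/n$, the variance bound follows from $\operatorname{Var}f\le\mathcal E$. Otherwise (5) gives $\operatorname{Var}f\le15\mathcal E/\log(en\mathcal E)$. This expression is increasing in $\mathcal E$ on $[1/n,1]$, so it is at most $15/\log(en)$. □

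## B LIMITATIONS AND FUTURE WORK

Theorem 4.5 concerns the recurrence of features. It does not bound test error, and we do not prove that OrthoSAM achieves lower test error than SAM. The theorem assumes exact minimization and Gaussian classes, and it holds the empirical class means fixed. Extending it to the output of a training algorithm would require a substitute for the gradient structure that Section 5.3 shows to be necessary.

The share $\kappa$ is exponentially small in $1/t$. Section 5.1 shows that this cannot be avoided in Theorem 4.2, but our constants are not optimized and will be pessimistic for real networks. The best exponent in (5) is open, as is a version with one logarithm per direction, as in (2).
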